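# A Fourth-Root Law for the Communication Cost of Complex Symmetric Linear Systems on Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much data the processors of a parallel computer must exchange in the worst case to solve $(W+iT)x=b$ to relative error $10^{-6}$ in the energy norm. Here $W\succ0$ and $T\succeq0$ are arbitrary real $3^d$-point stencil matrices on a cubic mesh with $N$ nodes, $d\ge2$ is fixed, and the spectrum of $W+T$ lies in $[1,\kappa]$, $\kappa\ge3$. If each processor is given at most $H^d\le 3N/4$ rows and local computation is free, the cost is $(N/H)\min\{\kappa^{1/4},H\}$. The lower bound holds for every fixed distribution of the rows and every randomized algorithm, already when $T=0$. The upper bound is for cubic subdomains. For $\kappa\le H^4$ it is attained by an inexact generalized preconditioned MHSS iteration with overlapping inner solves.

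## 1. Introduction

We study the linear system

$$Ax=b,\qquad A=W+iT\in\mathbb C^{N\times N},\tag{1}$$

where $W$ and $T$ are real symmetric, $W$ is positive definite, and $T$ is positive semidefinite. Discretized problems in structural dynamics, optical tomography, and electromagnetics have this form. The modified Hermitian and skew-Hermitian splitting (MHSS) method of Bai, Benzi, and Chen [1, 2] reduces (1) to real positive definite systems. Li, Liang, and Wu [3] gave each half-step its own auxiliary matrix, obtaining the generalized preconditioned MHSS (GPMHSS) method

$$\begin{aligned}(\alpha P_1+W)x^{(k+1/2)}&=(\alpha P_1-iT)x^{(k)}+b,\\(\beta P_2+T)x^{(k+1)}&=(\beta P_2+iW)x^{(k+1/2)}-ib.\end{aligned}\tag{2}$$

Its inexact version (IGPMHSS) solves the two subsystems by conjugate gradients (CG).

The choice of parameters, preconditioners, and inner tolerances is left open in [3], which also observes that minimizing the total cost differs from minimizing the number of outer steps. The outer steps are easy to control. The choice $P_1=T$, $P_2=W$, tested in [3] and later analyzed in [4], has contraction factor at most $1/2$ when $\alpha=\beta=1$. The difficulty lies in the inner iterations, whose number grows under mesh refinement in the experiments of [3]. We ask how far any choice, or any other algorithm, can reduce the total cost, when cost means the data moved between processors.

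*The Problem Class.* Fix $d\ge2$ and index the unknowns by the nodes of $\{1,\dots,L\}^d$, so that $N=L^d$. Put $S=W+T$ and $\|x\|_S=(x^*Sx)^{1/2}$. For $\kappa\ge3$, let $\mathcal C(\kappa)$ consist of the systems (1) with

$$I\preceq S\preceq\kappa I,\qquad \|b\|_2=1,\qquad W_{uv}=T_{uv}=0\ \text{ if }\ \|u-v\|_\infty>1.\tag{3}$$

*The Computational Model.* A *layout* assigns each node to a processor, independently of the data. The owner of $u$ receives $b_u$ and row $u$ of $W$ and $T$, and must output $\tilde x_u$. A *solver with tolerance* $\varepsilon$ achieves

$$\|\tilde x-x\|_S\le\varepsilon\|x\|_S\tag{4}$$

with probability at least $2/3$ on every system in $\mathcal C(\kappa)$. Processors know $\kappa$, share random bits, and may evaluate arbitrary measurable functions for free. The *cost* is the worst-case total number of bits sent. As usual, silence and timing carry no information: for each division of the processors into two groups, the messages between the groups, addresses included, form a two-party protocol [5].

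In the *cubic layout*, $H$ divides $L$ and each processor owns a cube of side $H$. A matrix-vector product then costs one *halo exchange* of order $N/H$ words. The classical bound for CG is $O(\sqrt\kappa)$ halo exchanges. We prove that at tolerance $10^{-6}$ the optimal cost is, up to logarithmic factors,

$$\frac NH\,\min\{\kappa^{1/4},H\}.\tag{5}$$

The lower bound holds for every layout with at most $H^d\le3N/4$ nodes per processor.

Earlier communication bounds for sparse factorizations and Krylov methods [6, 7] concern a prescribed set of arithmetic operations. Matrix-vector lower bounds [8] exclude algorithms that read matrix entries, as most preconditioners do. Arjevani and Shamir [9] prove a bound of order $\sqrt\kappa$ on the number of rounds under a span assumption. The unrestricted bounds of [10, 11] do not grow with $\kappa$, and the communication and streaming bounds of [12, 13] concern dense matrices. To our knowledge, the dependence on $\kappa$ for mesh matrices was not known.

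The upper bound is attained by the following method.

*The Overlapping IGPMHSS Method.* Use the cubic layout, assume $\kappa\le H^4$, and put $D=\lceil\kappa^{1/4}\rceil$. Round the entries of $S$ to the nearest multiples of $3^{-d}/100$, obtaining $\tilde S$. Let $\Omega_q$ be the set of nodes within $\ell_\infty$ distance $D$ of cube $q$, and let $R_q$ be the restriction to $\Omega_q$. Set

$$M=\sum_qR_q^T(R_q\tilde SR_q^T)^{-1}R_q,\qquad Y=M\varphi(\tilde SM),\tag{6}$$

where $\varphi$ is the polynomial specified in Section 2. Starting from $x^{(0)}=0$, compute

$$\begin{aligned}x^{(k+1/2)}&=x^{(k)}+Y(b-Ax^{(k)}),\\x^{(k+1)}&=x^{(k+1/2)}-iY(b-Ax^{(k+1/2)}).\end{aligned}\tag{7}$$

With $Y=S^{-1}$, this would be (2) with $\alpha P_1=T$ and $\beta P_2=W$.

The analysis of (7) combines standard additive Schwarz theory [14] with the IMS localization formula [15]. Most of the work is in the lower bound. It borrows the approximation of acceptance probabilities by polynomials from Razborov [16], the use of large representation dimensions from Gowers [17], and the information-theoretic direct sum argument from [18]. Circuits are encoded in quadratic forms as in the Feynman–Kitaev construction [19]. For related encodings in structured linear systems, see [20].

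Section 2 analyzes (7). Section 3 proves a communication bound for many independent pairs of unitary matrices, and Section 4 embeds these pairs in a mesh. Section 5 concludes. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

## 2. Convergence Analysis for the Overlapping IGPMHSS Method

By (3), we have $0.99S\preceq\tilde S\preceq1.01S$. We first bound the preconditioned spectrum.

**Lemma 1.** *The eigenvalues of $\tilde SM$ lie in $[c\kappa^{-1/2},4^d]$.*

*Proof.* The matrix $M\tilde S$ is a sum of $\tilde S$-orthogonal projections. Those whose cube indices agree modulo 4 are mutually orthogonal, which gives the upper bound.

Let $\eta_q(u)=\max\{0,1-\operatorname{dist}_\infty(u,\text{cube }q)/D\}$. Regard $\eta(u)$ as a vector indexed by $q$, and put $\chi(u)=\eta(u)/\|\eta(u)\|_2$. The vector $\eta(u)$ has norm at least 1 and at most $3^d$ nonzero entries. Hence, for neighboring nodes $u,v$,

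$$0\le1-\langle\chi(u),\chi(v)\rangle^2\le\|\chi(u)-\chi(v)\|_2^2\le CD^{-2}.$$

Every real $x$ splits as $\sum_q\chi_q^2x$, with the $q$th term supported in $\Omega_q$. Moreover,

$$\begin{aligned}\sum_q\|\chi_q^2x\|_{\tilde S}^2&\le\sum_{q,q'}\|\chi_q\chi_{q'}x\|_{\tilde S}^2=\sum_{u,v}\tilde S_{uv}\langle\chi(u),\chi(v)\rangle^2x_ux_v\\&\le\|x\|_{\tilde S}^2+C\kappa D^{-2}\|x\|_2^2\le C\sqrt\kappa\,\|x\|_{\tilde S}^2.\end{aligned}$$

The number $x^TM^{-1}x$ is the minimum of $\sum_q\|x_q\|_{\tilde S}^2$ over all splittings $x=\sum_qx_q$ with $x_q$ supported in $\Omega_q$ [14, Chapter 2]. The lower bound follows. ∎

By Chebyshev approximation, we may choose a real polynomial $\varphi$ of degree $O(\kappa^{1/4})$ with $|1-t\varphi(t)|\le1/100$ on this interval. Although the overlap has width $D$, each step in the evaluation of $\varphi$ moves only one layer of data.

**Lemma 2.** *Suppose that each processor $q$ knows $R_qv$ and the rows of $\tilde S$ in $\Omega_q$. Then all processors can obtain their vectors $R_q\tilde SMv$ by sending $O(H^{d-1})$ numbers each.*

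*Proof.* We have

$$\tilde SR_q^T(R_q\tilde SR_q^T)^{-1}R_qv=R_q^TR_qv+g_q,$$

where $g_q$ is supported on the layer of nodes just outside $\Omega_q$. Since $\tilde S$ is symmetric, processor $q$ can compute $g_q$. It sends $g_q$ to the boundedly many processors whose sets $\Omega_{q'}$ meet that layer. Finally, $\sum_qR_q^TR_q$ is a known diagonal matrix. ∎

**Theorem 3.** *For the cubic layout and $0<\varepsilon\le1/2$, there is a deterministic solver for $\mathcal C(\kappa)$ with tolerance $\varepsilon$ that sends at most*

$$C\,\frac NH\min\{\kappa^{1/4},H\}\ln\frac1\varepsilon\tag{8}$$

*words of $O(\ln(N\kappa/\varepsilon))$ bits. If $\kappa\le H^4$, method (7) is such a solver, and each processor sends $O(H^{d-1}\kappa^{1/4}\ln(1/\varepsilon))$ words.*

*Proof.* The matrix $S^{-1}W$ is $S$-self-adjoint with spectrum in $[0,1]$. Hence $\|S^{-1}A\|_S\le1$ and $\|A^{-1}S\|_S\le\sqrt2$. In particular, $\|A^{-1}\|_2\le\sqrt2$ and $\kappa^{-1/2}\le\|x\|_S\le\sqrt2$. If $\kappa>H^4$, one processor collects the rounded data, solves the system, and returns the rounded solution. This takes $O(N)$ words.

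Let $\kappa\le H^4$. With $Y=S^{-1}$, the half-steps multiply the error by $(1-i)S^{-1}T$ and $(1+i)S^{-1}W$. Each factor has $S$-norm at most $\sqrt2$, and their product has $S$-norm at most $\max_{0\le t\le1}2t(1-t)=1/2$. The actual $Y$ lies between $0.99\tilde S^{-1}$ and $1.01\tilde S^{-1}$, so $\|(Y-S^{-1})A\|_S\le1/20$. The contraction factor of (7) is therefore at most

$$\frac12+\frac{2\sqrt2}{20}+\frac1{400}<\frac23.$$

At the start, each processor obtains the rows of $\tilde S$ in $\Omega_q$, at a cost of $O(DH^{d-1})$ words. A half-step consists of one halo exchange, distribution of the residual over the overlaps, $\deg\varphi$ uses of Lemma 2, and summation of the local solutions. Its cost per processor is $O((D+\deg\varphi)H^{d-1})=O(\kappa^{1/4}H^{d-1})$.

It remains to bound the word length. Round each transmitted vector entry to a multiple of $\delta$, and let the sender use the rounded value too, so that all copies agree. Evaluate $\varphi$ in the Chebyshev basis of the interval in Lemma 1, using the three-term recurrence. Its coefficients are $O(\sqrt\kappa)$, and $\|M\|_2=O(1)$. An error in the recurrence is propagated by a Chebyshev polynomial of the second kind. Since $\tilde SM$ is $\tilde S^{-1}$-self-adjoint, this amplifies the 2-norm by $O(\sqrt\kappa\deg\varphi)$. Thus

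$$\|x^{(k+1)}-x\|_S\le\tfrac23\|x^{(k)}-x\|_S+\delta\sqrt N\kappa^{C}.$$

With $\delta=\varepsilon(N\kappa)^{-C'}$ for a large constant $C'$, we reach (4) in $O(\ln(1/\varepsilon))$ steps. The same estimates bound all transmitted numbers by $\kappa^C$. ∎

## 3. A Lower Bound for Pairs of Unitary Matrices

Let $\mu$ be the Haar probability measure on the unitary matrices of order $m$. Define a law on pairs $(U,V)$ by

$$d\nu_\theta=\frac{|\det(e^{i\theta}I-V^*U)|^2}{m+1}\,d\mu(U)\,d\mu(V).\tag{9}$$

Orthogonality of characters shows that it has mass one. Both marginals are $\mu$, and the density is at most $4^m$. The eigenvalues of $V^*U$ are repelled from $e^{i\theta}$.

Put $\theta_1=2\pi/m$. We show that distinguishing $\nu_0$ from $\nu_{\theta_1}$ requires order $m^2$ bits per pair, and that solving a linear system distinguishes them.

**Lemma 4** (see [21]). *There is an absolute constant $c_0>0$ with the following properties for the Frobenius distance. A real 1-Lipschitz function deviates from its $\mu$-mean by more than $r$ with probability at most $2e^{-c_0mr^2}$. The complement of the $r$-neighborhood of a set of measure at least $1/2$ has measure at most $2e^{-c_0mr^2}$.*

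Call $f$ *$\gamma$-flat* if $0\le f\le e^{\gamma m^2}$ and $\int f\,d\mu\le1$. Write $\Lambda(X)$ for the action of a matrix $X$ on the full exterior algebra.

**Lemma 5.** *For each $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $m$. If $f$ is $\gamma$-flat and $\pi$ is an irreducible subrepresentation of $U\mapsto\Lambda(U\oplus\bar U)$ of dimension $d_\pi$, then*

$$\Big\|\int f(U)\pi(U)\,d\mu(U)\Big\|_F\le e^{\delta m}d_\pi^{-1/2}.\tag{10}$$

*Proof.* Let $\psi(U)=\operatorname{tr}(K\pi(U))$ with $\|K\|_F=1$. It suffices to bound $|\int f\psi\,d\mu|$. For any $X$ of order $2m$, multilinearity gives

$$\Lambda(I+X)=\sum_{|J|=|J'|}\det(X_{JJ'})\,E_{JJ'}.$$

Here $E_{JJ'}$ removes from a wedge product the basis vectors indexed by $J'$ and inserts those indexed by $J$. It is a signed partial permutation matrix, so its norm is at most 1.

Given $U$ and $U'$, take $X=(g-I)\oplus(\bar g-I)$ with $g=U^*U'$. Compressing to the space of $\pi$, we obtain

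$$\psi(U')=\sum\det(X_{JJ'})\,\psi_{JJ'}(U),\qquad\psi_{JJ'}(U)=\operatorname{tr}(K_{JJ'}\pi(U)),$$

with fixed matrices $K_{JJ'}$ of Frobenius norm at most 1. By Schur orthogonality, $\int|\psi_{JJ'}|^2d\mu\le1/d_\pi$. Put $t=\delta/4$ and $\Phi^2=\sum t^{2|J|}|\psi_{JJ'}|^2$. Then

$$\int\Phi^2d\mu\le\frac1{d_\pi}\sum_j\binom{2m}j^2t^{2j}\le\frac{e^{4tm}}{d_\pi}.$$

The Cauchy–Schwarz inequality and the Cauchy–Binet formula give

$$|\psi(U')|\le\Phi(U)\det(I+t^{-2}X^*X)^{1/2}\le\Phi(U)\exp(t^{-2}\|U-U'\|_F^2).$$

The set where $\Phi\le2e^{2tm}d_\pi^{-1/2}$ has measure at least $3/4$. On its neighborhood of radius $(t^3m)^{1/2}$, we have $|\psi|\le2e^{3tm}d_\pi^{-1/2}$. Everywhere, $|\psi|\le d_\pi^{1/2}\le4^md_\pi^{-1/2}$. Lemma 4 now yields

$$\Big|\int f\psi\,d\mu\Big|\le\big(2e^{3tm}+2\cdot4^me^{(\gamma-c_0t^3)m^2}\big)d_\pi^{-1/2}.$$

Take $\gamma=c_0t^3/2$. ∎

**Lemma 6.** *For each $\sigma\in(0,1/10]$ there is $\gamma>0$ such that the following holds for all large $m$. Let $F$ be a mixture, of total weight at most one, of products $f(U)g(V)$ of $\gamma$-flat functions. If $F\le1$, then*

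$$\Big|\int F\,d\nu_{\theta_1}-\int F\,d\nu_0\Big|\le20\sigma.\tag{11}$$

*Proof.* Let $e_a(Q)=\operatorname{tr}\Lambda^a(Q)$. Then

$$|\det(e^{i\theta}I-Q)|^2=\sum_{a,a'=0}^m(-1)^{a+a'}e^{i(a'-a)\theta}e_a(Q)\overline{e_{a'}(Q)}.$$

Thus $\phi(\theta)=\int F\,d\nu_\theta=\sum_{|l|\le m}\phi_le^{il\theta}$ is a trigonometric polynomial with values in $[0,1]$. By Pieri's rule, $e_a\overline{e_{a'}}$ is a sum of at most $m+1$ irreducible characters occurring in $\Lambda(U\oplus\bar U)$. Their highest weights have the form $(1^r,0^{m-r-s},(-1)^s)$ with $r-s=a-a'$.

Suppose that $\sigma m<|a-a'|<(1-\sigma)m$. The largest of $r$, $s$, and $m-r-s$, say $k$, lies between $m/3$ and $(1-\sigma/2)m$. Every permutation of the highest weight is a weight, so $d_\pi\ge\binom mk\ge2^{\sigma m/2}$. Also,

$$\iint f(U)g(V)\operatorname{tr}\pi(V^*U)\,d\mu\,d\mu=\operatorname{tr}\Big[\Big(\int g\pi\,d\mu\Big)^*\int f\pi\,d\mu\Big].$$

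Lemma 5 with $\delta=\sigma/10$ therefore gives

$$|\phi_l|\le(m+1)e^{\sigma m/5}2^{-\sigma m/2}\qquad\text{for }\sigma m<|l|<(1-\sigma)m.$$

The sum of these bounds is $o(1)$ as $m\to\infty$.

At the points $2\pi j/m$, frequencies that differ by $m$ coincide. At these points, $\phi$ thus agrees within $o(1)$ with a trigonometric polynomial $\tilde\phi$ of degree at most $\sigma m$. Bernstein's inequality $\|\tilde\phi'\|_\infty\le\sigma m\|\tilde\phi\|_\infty$ gives $\|\tilde\phi\|_\infty\le2+\pi\sigma\|\tilde\phi\|_\infty$, so $\|\tilde\phi\|_\infty\le3$. A second application gives $|\phi(\theta_1)-\phi(0)|\le6\pi\sigma+o(1)$. ∎

**Theorem 7.** *For each $\eta\in(0,1/2]$ there are $\gamma_1>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $B\ge1$. Draw $B$ independent pairs $(U_j,V_j)$, each from $\nu_0$ or $\nu_{\theta_1}$ according to its own fair coin. One party receives all the $U_j$, and the other all the $V_j$. Suppose that the transcript of a randomized protocol determines guesses of the coins with average success probability at least $1/2+\eta$. Then the protocol sends at least $\gamma_1Bm^2$ bits in the worst case.*

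*Proof.* Fix the random bits so that the average success probability does not decrease. Let $\Pi$ be the transcript and $n$ its maximal length. We measure mutual information $\mathcal I$ in natural units. Each pair has law $\nu=(\nu_0+\nu_{\theta_1})/2\le4^m\mu\otimes\mu$, so $\mathcal I(U_j;V_j)\le2m$.

*Step 1: choosing one pair.* Put $\Xi_j=(U_{<j},V_{>j})$ and $\mathcal I_j=\mathcal I(U_j,V_j;\Pi\mid\Xi_j)$. The chain rule gives

$$\mathcal I_j\le2m+\mathcal I(U_j;\Pi\mid U_{<j},V_{\ge j})+\mathcal I(V_j;\Pi\mid U_{\le j},V_{>j}).$$

By independence of the pairs, the second term does not decrease when we also condition on $V_{<j}$. The resulting terms sum over $j$ to $\mathcal I(U_1,\dots,U_B;\Pi\mid V_1,\dots,V_B)\le n$. The third term is symmetric. Hence $\sum_j\mathcal I_j\le2n+2mB$.

At least $\eta B$ indices have success probability at least $1/2+\eta/2$. Fix one of them with

$$\mathcal I_j\le(2n/B+2m)/\eta.\tag{12}$$

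*Step 2: factoring the transcript probabilities.* Given $\Xi_j$, the variables $U_{>j}$, $V_{<j}$, and $(U_j,V_j)$ are independent. The inputs producing a given transcript $\zeta$ form a product set. Therefore, with $s=(\xi,\zeta)$,

$$\Pr[\Pi=\zeta\mid\Xi_j=\xi,\ U_j=U,\ V_j=V]=p_sf_s(U)g_s(V),\tag{13}$$

where $f_s$ and $g_s$ are probability densities with respect to $\mu$. Summing over $\zeta$ and integrating against $\mu\otimes\mu$ shows that $\sum_\zeta p_s=1$.

From now on, $s$, $f=f_s(U_j)$, and $g=g_s(V_j)$ are random. If $(U_j,V_j)$ had law $\mu\otimes\mu$, the expectation of $1/f$ would be at most 1. Under the actual law it is at most $4^m$. By Jensen's inequality, $\mathbb E\ln^+(1/f)\le\ln(1+4^m)\le2m$, and likewise for $g$. Furthermore, $\Pr[\Pi=\zeta\mid\Xi_j=\xi]\le4^mp_s$, so $\mathcal I_j\ge\mathbb E\ln(fg)-2m$. Together these give

$$\mathbb E[\ln^+f+\ln^+g]\le\mathcal I_j+6m.\tag{14}$$

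*Step 3: truncation.* Take $\gamma$ from Lemma 6 with $\sigma=\eta/40$. Let $F_0(U,V)$ be the conditional probability that the $j$th guess is $\theta_1$. It is a mixture of the products (13). Form $F$ by replacing all values of $f_s$ and $g_s$ above $e^{\gamma m^2}$ with zero.

Then $0\le F\le F_0\le1$, and Lemma 6 applies to $F$. By (14) and Markov's inequality, $\int(F_0-F)\,d\nu\le(\mathcal I_j+6m)/(\gamma m^2)$. Consequently,

$$\eta\le\int F_0\,d\nu_{\theta_1}-\int F_0\,d\nu_0\le\frac\eta2+\frac{2(\mathcal I_j+6m)}{\gamma m^2}.$$

With (12), this proves the theorem for large $m$. ∎

We next give the test that a linear solver will supply. Put

$$\tau=10^{-3},\qquad\lambda=\frac{\tau^2}{m^2},\qquad Z=\frac1m\Big[\big((U-V)^*(U-V)+\lambda I\big)^{-1}\Big]_{11}.\tag{15}$$

**Lemma 8.** *For $m\ge4$,*

$$\mathbb E_{\nu_0}Z\le\frac12,\qquad\mathbb E_{\nu_{\theta_1}}Z\le\frac1\tau,\qquad\nu_{\theta_1}\Big\{Z\ge\frac1{4\tau^2}\Big\}\ge\frac\tau{20}.$$

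*Proof.* With $Q=V^*U$, we have $(U-V)^*(U-V)=(I-Q)^*(I-Q)$. The law of $Q$ is invariant under conjugation. By Weyl's formula, its eigenangles are distributed as the remaining eigenangles of a Haar unitary matrix of order $m+1$, given one at $\theta$. The standard correlation formulas [22, Chapter 3] show that they form a determinantal process with Hermitian kernel and intensity

$$\varrho_\theta(t)=\frac{m+1}{2\pi}\big(1-s(t-\theta)^2\big),\qquad s(t)=\frac{\sin((m+1)t/2)}{(m+1)\sin(t/2)}.$$

Hence

$$\mathbb E_{\nu_\theta}Z=\frac1{m^2}\int_{-\pi}^\pi\frac{\varrho_\theta(t)\,dt}{|1-e^{it}|^2+\lambda}.$$

For $\theta=0$, drop $\lambda$ and expand the Fejér kernel $s^2$. The integral is then $(m+1)^{-1}\sum_{l=1}^ml(m+1-l)=m(m+2)/6$, which gives the first bound. The second follows from $\varrho_\theta\le(m+1)/(2\pi)$ and $|1-e^{it}|\ge2|t|/\pi$.

Let $\theta=\theta_1$. For $|t|\le\tau/m$ we have $|s(t-\theta_1)|\le\pi/6$. The expected number $a$ of eigenangles in this interval therefore lies in $[\tau/5,\tau]$. The two-point correlation is at most the product of the intensities, so the interval is occupied with probability at least $a-a^2/2\ge\tau/10$.

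Given the eigenangles, the corresponding unit eigenvector $v$ is uniformly distributed. It satisfies $|v_1|^2\ge1/(2m)$ with probability $(1-1/(2m))^{m-1}\ge1/2$. In that event, $Z\ge1/(4\tau^2)$. ∎

## 4. The Lower Bound on Meshes

Color each processor red or blue, and give each node the color of its owner. A *cell* is a $2\times2$ square of nodes in a coordinate plane. For even $w$, a $w\times w$ square of nodes splits into $w^2/4$ disjoint cells. Call the square *$\sigma_0$-mixed* if at least $\sigma_0w^2$ of these cells are entirely red and at least $\sigma_0w^2$ are entirely blue.

The next lemma places one pair $(U,V)$ near a mixed square. Up to logarithms, the condition number acquires one factor $w^2$ from (15) and another from the length of the circuit. This is the source of the exponent $1/4$.

**Lemma 9.** *For each $\sigma_0>0$ there are $C_1,C_2$ such that the following holds for all large even $w$, with $m=\lfloor w/(C_1\ln w)\rfloor$. Consider a $\sigma_0$-mixed square of side $w$ whose $10w$-neighborhood in its plane lies in the mesh. This neighborhood contains a rectangle with a distinguished node $u$ and a family of real symmetric nine-point matrices $\mathcal A(U,V)$ such that:*

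*(a) the red rows depend only on $U$, and the blue rows only on $V$;*

*(b) $I\preceq\mathcal A\preceq C_2w^4(\ln w)^7I$;*

*(c) for a number $a>0$ depending only on $w$ and $\sigma_0$, the quantity $Z'=a(\mathcal A^{-1})_{uu}$ always satisfies $Z'\le m/\tau^2$, and under each $\nu_\theta$ it satisfies $Z\le Z'\le2Z$ with probability at least $1-2e^{-m}$.*

*Proof.* The rectangle has columns $0,\dots,\ell$, where $\ell=10w-1$, each with $2w$ nodes. Write $z_t\in\mathbb R^{2w}$ for the unknowns in column $t$. A *layer* is a block diagonal matrix $G_t$ with blocks of order at most 2. The form $\|z_t-G_tz_{t-1}\|_2^2$ has a nine-point stencil, and each $2\times2$ block affects only the four rows in one cell.

*Step 1: a crossbar.* Regard the first $w$ positions as carrying sources $\xi_p$, and the last $w$ as carrying accumulators $y_q$. Source $p$ starts at position $w+1-p$, and accumulator $q$ at position $w+q$. We interchange the two groups in $2w-1$ layers. In the $(p+q-1)$th of these layers, at positions $w-p+q$ and $w-p+q+1$, we apply

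$$(\xi_p,y_q)\mapsto(y_q+X_{qp}\xi_p,\ \xi_p).$$

Apart from the permutation, the result is $y\mapsto y+X\xi$.

Label a cell by its crossbar layer $t$ and the smaller of its two positions $j$. The crossings occupy exactly the cells with $t+j$ odd and $|t-w|+|j-w|\le w-1$. Place the rectangle so that the central cell of the mixed square is $(w,w+1)$. Then all $w^2/4$ cells in the partition of the square are crossings.

*Step 2: assigning coefficients.* Put $h=w/(2m)$, which is of order $C_1\ln w$. Give each source and each accumulator an independent uniform label in $\{1,\dots,2m\}$.

At least $\sigma_0w/2$ sources have at least $\sigma_0w/2$ entirely red crossings each. A given pair of labels therefore has no red crossing with probability at most $2e^{-\sigma_0h/2}$. The same holds for blue. A label class has more than $2h$ members with probability at most $e^{-h/3}$. For large $C_1$, we can thus fix a labeling in which all classes have at most $2h$ members, and every pair of labels has both a red and a blue crossing.

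Let $J_1,J_2\in\mathbb R^{w\times2m}$ have as columns the normalized indicators of the source and accumulator classes. Let $\hat U,\hat V$ be the real forms of $U,V$, of order $2m$. Consider source label $k$ and accumulator label $l$, with class sizes $n_k$ and $n_l'$. Put $\sqrt{n_kn_l'}\,\hat U_{lk}$ at one fixed red crossing with these labels, and $-\sqrt{n_kn_l'}\,\hat V_{lk}$ at one fixed blue crossing. Set all other coefficients to zero. Then $X=X^{\rm red}+X^{\rm blue}$ satisfies

$$J_2^TXJ_1=\hat U-\hat V.\tag{16}$$

Let $X'$ be $X^{\rm red}$ with the entries outside some interval of values of $p+q$ set to zero. For unit vectors $\xi,y$, the function $U\mapsto y^TX'\xi$ has mean zero and Lipschitz constant at most $3h$. Apply Lemma 4 to two $1/4$-nets of the unit sphere, each of size at most $9^w$, and to the at most $4w^2$ intervals. Since $mh=w/2$, there is an absolute constant $C_3$ such that all these matrices satisfy $\|X'\|_2\le C_3h^{3/2}$, except with probability at most $e^{-m}$.

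For exceptional $U$, replace $X^{\rm red}$ by zero. Treat $V$ and $X^{\rm blue}$ in the same way. The norm bounds now always hold, and (16) holds with probability at least $1-2e^{-m}$.

*Step 3: the quadratic form.* Every orthogonal matrix of order $2w$ is a product of $4w$ orthogonal layers. This follows from Givens elimination with adjacent rows, starting each column two steps after the previous one [23]. Let $E$ consist of the first $2m$ columns of $I_{2w}$.

Before the crossbar, place $4w$ fixed orthogonal layers that map $Ev$ to sources $J_1v$ and zero accumulators. After it, place $4w$ fixed orthogonal layers whose first $2m$ outputs are $J_2^Ty$. Then

$$K:=E^TG_\ell\cdots G_1E=J_2^TXJ_1.$$

Up to orthogonal factors, a product of consecutive layers is a shear by a truncation of $X$ of the kind considered in Step 2. Its norm is at most $\Gamma=1+2C_3h^{3/2}$. Put $\omega=(\ell+1)\Gamma^2$, and use the coordinates

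$$v=E^Tz_0,\qquad g_0=z_0-Ev,\qquad g_t=z_t-G_tz_{t-1}\quad(1\le t\le\ell).$$

Define

$$\mathcal Q(z)=\lambda\|v\|_2^2+\|E^Tz_\ell\|_2^2+\omega\|g\|_2^2,\tag{17}$$

and let $\mathcal A$ be the matrix of $(2\omega/\lambda)\mathcal Q$. Property (a) holds by construction.

Unrolling the recurrence for $z_t$ gives

$$\|z_t-G_t\cdots G_1Ev\|_2^2\le\omega\|g\|_2^2.\tag{18}$$

Hence $\|z_t\|_2^2\le2\Gamma^2\mathcal Q/\lambda$, and so $\|z\|_2^2\le2\omega\mathcal Q/\lambda$. Conversely, $\|g\|_2\le2\Gamma\|z\|_2$ gives $\mathcal Q\le5\omega\Gamma^2\|z\|_2^2$. The spectrum of $\mathcal A$ thus lies between 1 and $10\omega^2\Gamma^2/\lambda=O(w^4h^7)$. This proves (b).

By (18) with $t=\ell$, and by the choice $g=0$,

$$\lambda\|v\|_2^2+\tfrac12\|Kv\|_2^2\le\min_g\mathcal Q\le\lambda\|v\|_2^2+\|Kv\|_2^2.$$

The minimum is the Schur complement of $\mathcal Q$ onto $v$. Inverting these inequalities proves (c), with $u$ the first node of column 0 and $a=2\omega/(\lambda m)$. ∎

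To find many squares, we use a consequence of the edge-isoperimetric inequality [24]. If $\{1,\dots,k\}^d$ is partitioned into classes of size at most $s\le0.9k^d$, then

$$\#\{\text{grid edges joining different classes}\}\ge ck^ds^{-1/d}.\tag{19}$$

Indeed, a class of size $s'\le0.9k^d$ has at least $c(s')^{1-1/d}$ boundary edges.

**Lemma 10.** *There is $\sigma_0>0$, depending only on $d$, with the following property. Suppose that each processor owns at most $H^d\le3N/4$ nodes, and let $w\le cH$ be positive and even. For some coloring of the processors, there are at least $cN/(Hw)$ squares of side $w$ in each of which both colors occupy at least $8\sigma_0w^2$ nodes. Their $10w$-neighborhoods within their planes are disjoint and lie in the mesh.*

*Proof.* Tile a central cube of the mesh by $k^d$ cubes of side $w/2$, staying $12w$ away from the boundary. Since $w\le cL$, we can cover at least 95% of the nodes. Put two tiles in the same class if one processor owns more than 90% of each. Every other tile forms its own class.

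Each class has at most $H^d/(0.9(w/2)^d)\le0.9k^d$ tiles. By (19), at least $cNw^{1-d}/H$ adjacent pairs of tiles belong to different classes. Keep a constant fraction of these pairs, at mutual distances above $24w$, and enclose each in a cube of side $w$.

Every processor misses at least a tenth of one tile in each pair. Two independent uniform nodes of such a cube therefore have different owners with probability at least $2^{-d}/10$. By averaging over random colorings, we can fix one for which they have different colors with probability at least $2^{-d}/20$, on average over the cubes.

Move from one node to the other by changing one coordinate at a time. For some direction, two random nodes of a random line in that direction have different colors with probability at least $2^{-d}/(20d)$. For a set with red fraction $f$, this probability is $2f(1-f)$. By concavity, its average does not decrease when the lines are grouped into parallel two-dimensional slices. Hence a constant fraction of all slices contain a constant fraction of each color. Each cube has $w^{d-2}$ such parallel slices, which gives the stated count. ∎

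**Theorem 11.** *Let $d\ge2$, $\kappa\ge3$, and $\Delta=\min\{\kappa^{1/4},H\}$. For every layout with at most $H^d\le3N/4$ nodes per processor, every randomized solver for $\mathcal C(\kappa)$ with tolerance $10^{-6}$ has cost at least*

$$c\,\frac NH\,\frac{\Delta}{\ln^4(2\Delta)}\tag{20}$$

*bits. This remains true if the solver need only handle real systems with $T=0$.*

*Proof.* Put $\varepsilon=10^{-6}$. We take real parts of all outputs.

*Step 1: many cut edges.* Suppose that there are $B$ disjoint pairs of neighbors $(u,v)$, with $u$ red and $v$ blue. Let $A$ have the block $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ on each pair and be the identity elsewhere. Let $b_u=\pm B^{-1/2}$ with independent fair signs, and let $b$ vanish elsewhere.

Then $x_v=b_u/3$. Under (4), the blue processors recover all but $9\varepsilon^2B$ of the signs. Their average success probability exceeds $0.6$, so Fano's inequality shows that the cost is at least $cB$.

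By (19), some coloring has $B\ge cN/H$ such pairs. This proves (20) when $\Delta$ is bounded. We may therefore assume that $\Delta$ is large.

*Step 2: the hard systems.* Put $w=2\lfloor\Delta/\ln^2\Delta\rfloor$ and apply Lemma 10. If half of the squares have more than $\sigma_0w^2$ two-colored cells in their partitions, Step 1 gives cost at least $cNw/H$, which suffices. Otherwise, $B\ge cN/(Hw)$ of the squares are $\sigma_0$-mixed.

Draw $B$ pairs $(U_j,V_j)$ as in Theorem 7, and place the matrices of Lemma 9 near these squares. Let $A$ be the identity on all other nodes. For large $\Delta$ we have $C_2w^4\ln^7w\le\kappa$. Let $b$ equal $B^{-1/2}$ at each distinguished node $u_j$ and vanish elsewhere. The system belongs to $\mathcal C(\kappa)$. By Lemma 9(a), the party holding the $U_j$ can simulate the red processors, and the other party the blue ones.

Each $Z_j'$ is the same known multiple of $x_{u_j}$. Let $\tilde Z_j$ be that multiple of $\tilde x_{u_j}$. If $x_j$ denotes the part of $x$ in block $j$, then

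$$B^{-1/2}|\tilde x_{u_j}-x_{u_j}|\le\|x_j\|_A\|\tilde x_j-x_j\|_A,\qquad B^{-1/2}x_{u_j}=\|x_j\|_A^2.$$

Whenever (4) holds, the Cauchy–Schwarz inequality therefore gives

$$\sum_j|\tilde Z_j-Z_j'|\le\varepsilon\sum_jZ_j'.\tag{21}$$

By Lemmas 8 and 9(c), $\mathbb EZ_j'\le3/\tau$ for large $m$.

*Step 3: guessing the coins.* Run the solver $r$ times independently. Here $r$ is an odd absolute constant so large that at least $0.6r$ runs satisfy (4) with probability at least $1-10^{-6}$. In each run, the owner of $u_j$ announces a vote for $\theta_1$ if $\tilde Z_j\ge1/(8\tau^2)$, and for $0$ otherwise. The guess is the majority vote.

Call a run *inaccurate at $j$* if $|\tilde Z_j-Z_j'|>1/(16\tau^2)$. By (21), the expected number of pairs consisting of a run satisfying (4) and an index where it is inaccurate is at most $48\varepsilon\tau rB$. If at least $0.6r$ runs satisfy (4) and most runs are inaccurate at $j$, then $j$ accounts for at least $0.1r$ such pairs.

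Take $j$ uniformly at random. Outside an event of probability at most

$$10^{-6}+480\varepsilon\tau+2e^{-m}\le2\cdot10^{-6},$$

most runs are accurate at $j$ and $Z_j\le Z_j'\le2Z_j$. The guess is then $\theta_1$ if $Z_j\ge1/(4\tau^2)$, and $0$ if $Z_j<1/(32\tau^2)$. By Lemma 8 and Markov's inequality, the average success probability is at least

$$\frac12\cdot\frac\tau{20}+\frac12(1-16\tau^2)-2\cdot10^{-6}\ge\frac12+10^{-5}.$$

Theorem 7 now gives $r(\text{cost}+B)\ge\gamma_1Bm^2$. Hence the cost is at least $cBm^2\ge cNw/(H\ln^2w)$, which proves (20). ∎

We record three consequences of Theorems 3 and 11.

(i) Suppose that $\kappa$ is of order $L^2$, as for second-order differential operators, and use a cubic layout with $\sqrt L\le H\le L/2$. Up to logarithms, the optimal cost is that of $\sqrt L$ halo exchanges. No choice of $\alpha,\beta,P_1,P_2$, inner preconditioner, or tolerances gives a cost of polylogarithmically many exchanges on the whole class, once the setup is counted. The same applies to every algebraic multigrid method.

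(ii) If $\kappa\ge H^4$, no solver communicates less in the worst case, beyond logarithmic factors, than one that ships the entire matrix to a single processor.

(iii) The relative residual, used as the stopping criterion in [3], and the relative error in (4) differ by a factor of at most $\sqrt{2\kappa}$. Thus (5) is also the cost, up to logarithmic factors, of reaching relative residual $10^{-6}/\sqrt{2\kappa}$.

## 5. Conclusion

For general $3^d$-point systems with $\kappa\le H^4$, at tolerance $10^{-6}$, the worst-case communication cost is that of $\kappa^{1/4}$ halo exchanges, up to logarithmic factors. The IGPMHSS method with $P_1=T$, $P_2=W$, and overlap $\lceil\kappa^{1/4}\rceil$ attains it. Randomization, other preconditioners, and other layouts with the same load bound cannot improve the exponent.

These results count communication only, and the method uses exact subdomain solves. The lower bound does not restrict solvers for special subclasses, such as discrete Laplacians. The exact logarithmic factors, the optimal dependence on $\varepsilon$, and the case of five-point stencils are not settled here.

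## References

[1] Z.-Z. Bai, M. Benzi, and F. Chen, "Modified HSS iteration methods for a class of complex symmetric linear systems," *Computing*, vol. 87, pp. 93–111, 2010.

[2] Z.-Z. Bai, M. Benzi, and F. Chen, "On preconditioned MHSS iteration methods for complex symmetric linear systems," *Numerical Algorithms*, vol. 56, pp. 297–317, 2011.

[3] C.-X. Li, Y.-J. Liang, and S.-L. Wu, "Generalized preconditioned MHSS method for a class of complex symmetric linear systems," *Abstract and Applied Analysis*, 2014.

[4] T. Wang, Q. Zheng, and L. Lu, "A new iteration method for a class of complex symmetric linear systems," *Journal of Computational and Applied Mathematics*, vol. 325, pp. 188–197, 2017.

[5] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[6] G. Ballard, E. Carson, J. Demmel, M. Hoemmen, N. Knight, and O. Schwartz, "Communication lower bounds and optimal algorithms for numerical linear algebra," *Acta Numerica*, vol. 23, pp. 1–155, 2014.

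[7] E. Solomonik, E. Carson, N. Knight, and J. Demmel, "Trade-offs between synchronization, communication, and computation in parallel linear algebra computations," *ACM Transactions on Parallel Computing*, vol. 3, 2016.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[10] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, pp. 231–243, 1987.

[11] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

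[13] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498, 2019.

[14] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.

[16] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izvestiya: Mathematics*, vol. 67, pp. 145–159, 2003.

[17] W. T. Gowers, "Quasirandom groups," *Combinatorics, Probability and Computing*, vol. 17, pp. 363–387, 2008.

[18] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *SIAM Journal on Computing*, vol. 42, pp. 1327–1363, 2013.

[19] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation*, American Mathematical Society, 2002.

[20] R. Kyng and P. Zhang, "Hardness results for structured linear systems," arXiv:1705.02944, 2017.

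[21] E. S. Meckes and M. W. Meckes, "Spectral measures of powers of random matrices," *Electronic Communications in Probability*, vol. 18, no. 78, 2013.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[23] A. H. Sameh and D. J. Kuck, "On stable parallel linear system solvers," *Journal of the ACM*, vol. 25, pp. 81–91, 1978.

[24] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, pp. 299–314, 1991.
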